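\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Id}{\mathsf I_d}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\bG}{\bar{\mathcal G}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}

\begin{document}
\begin{center}
\Large\bf A Short Convergence Proof for\\ Underdamped Anchored Langevin Monte Carlo
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Underdamped anchored Langevin Monte Carlo (UALMC) samples a possibly non-differentiable density using the gradient of a smooth reference potential. Feng, Nguyen and Zhu proved that its 2-Wasserstein error decays geometrically up to a bias of order $\sqrt d\,\eta$, where $d$ is the dimension and $\eta$ the stepsize. Their proof rests on uniform sixteenth-moment bounds for the iterates. We give a short proof that uses no moment bound for the iterates. The distance between the algorithm and one stationary trajectory of the diffusion satisfies a pathwise affine recursion whose coefficients depend only on that trajectory, and a single supermartingale controls this recursion. We recover the theorem with the same rate, prefactor and smallness condition. The argument also removes the moment condition on the initialization and gives the bound in the $p$-Wasserstein distance for every $p\in[1,4]$.
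\end{abstract}

\section{Introduction}

Many computations in Bayesian statistics and machine learning require \textit{sampling} from a density $\pi_X(x)\propto e^{-U(x)}$ on $\R^d$. When $U$ is smooth and strongly convex, discretizations of the \textit{underdamped Langevin dynamics} reach 2-Wasserstein accuracy $\varepsilon$ in $\widetilde{\mathcal O}(\sqrt d/\varepsilon)$ steps \cite{Cheng,DRD}. These methods evaluate $\nabla U$. The \textit{anchored Langevin dynamics} of \cite{GNZZ}, studied further in \cite{Ali,Tu}, is an overdamped diffusion that uses instead the gradient of a smooth reference potential $U_0$, and corrects for the substitution through the speed
\[
a(x):=e^{U(x)-U_0(x)}.
\]

Recently, Feng, Nguyen and Zhu \cite{FNZ} combined the two ideas in the \textit{underdamped anchored Langevin dynamics} (UALD). Given a friction $\gamma>0$ and a standard Brownian motion $B$ in $\R^d$, the velocity and position $Z_t=(V_t,X_t)$ solve
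\begin{equation}\label{eq:UALD}
dZ_t=F(Z_t)\,dt+\big(\sqrt{2\gamma}\,dB_t,\,0\big),
\qquad
F(v,x):=\big(-\gamma v-a(x)\nabla U_0(x),\ a(x)v\big).
\end{equation}
Their algorithm, \textit{underdamped anchored Langevin Monte Carlo} (UALMC), holds the position argument of $F$ fixed during each step. With stepsize $\eta$ and $t_k:=k\eta$, its iterates are $(v_k,x_k):=\tilde Z_{t_k}$, where $\tilde Z=(\tilde V,\tilde X)$ solves
\begin{equation}\label{eq:scheme}
d\tilde Z_t=F(\tilde V_t,x_k)\,dt+\big(\sqrt{2\gamma}\,dB_t,\,0\big),
\qquad t\in[t_k,t_{k+1}].
\end{equation}
This equation is linear on each step, and solving it gives the explicit Gaussian update of \cite{FNZ}.

The main result of \cite{FNZ}, Theorem~16 there, bounds the 2-Wasserstein error of UALMC by a geometrically decaying term plus a bias $\mathcal O(\sqrt d\,\eta)$. We know of no proof other than the original one, which restarts an exact trajectory from every iterate. Since $F$ is not globally Lipschitz, the resulting local error grows quadratically in the iterate. It is controlled by a discrete Foster--Lyapunov inequality, the extension of that inequality to eighth powers of the energy, and maximal inequalities along the restarted trajectories \cite[Lemmas~19--22]{FNZ}.

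For smooth strongly log-concave targets there is a well-known alternative: contract with the integrator and measure the local error at stationarity. It appears in the analysis of the overdamped algorithm, see e.g.\ \cite{DK}, and Sanz-Serna and Zygalakis \cite{SZ} developed it into a general framework. We follow this idea. Their framework requires a deterministic contraction factor, whereas here the factor is random and unbounded. Exponential Lyapunov functions are a standard way to control such factors, in ergodic theory \cite{HM} and in strong error analysis \cite{HJ}; in the latter, exponential moments of the numerical solution are usually needed as well. Our observation is that, for UALMC, both the contraction factor and the local error can be bounded using the stationary trajectory alone.

This leads to the following contributions.
\begin{itemize}
\item We prove \cite[Theorem~16]{FNZ} from one pathwise inequality, \eqref{eq:pathwise} below. The proof has no restarted trajectories, discrete drift condition, moments of the iterates or maximal inequalities.
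\item The resulting statement (Theorem~\ref{thm:main}) is stronger. It has no moment condition on the initialization, its constants depend only on the friction, the twisted norm and the curvature bounds for $U_0$, and it controls the joint law of $(v_k,x_k)$ in $\cW_p$ for $p\in[1,4]$. The initialization then enters the iteration complexity only through a logarithm (Corollary~\ref{cor:complexity}).
\end{itemize}
The twisted norm and the Lyapunov function are part of the statement of the theorem. They are due to \cite{FNZ}, as are the computations in Lemmas~\ref{lem:drift} and~\ref{lem:super}. We prove all the properties that we use.

\subsection*{Notations}
\begin{itemize}
\item Points of $\R^{2d}$ are written $z=(v,x)$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the associated operator norm, and $\Id$ is the identity on $\R^d$.
\item For a positive definite matrix $S$, $|w|_S:=(w^\top Sw)^{1/2}$.
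\item For a random vector $Y$, $\|Y\|_{L_p}:=(\E\|Y\|^p)^{1/p}$. The distance $\cW_p(\mu,\mu')\in[0,\infty]$ is the infimum of $\|Y-Y'\|_{L_p}$ over all couplings with $Y\sim\mu$ and $Y'\sim\mu'$.
\end{itemize}

\section{Main Results}

Section~\ref{sec:continuous} collects three facts about the diffusion \eqref{eq:UALD}. Section~\ref{sec:discrete} states and proves the error bound for the algorithm \eqref{eq:scheme}. The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
\leavevmode
\begin{itemize}
\item[(A)] $|U-U_0|\le\omega_0$, and $U-U_0$ is $\omega_1$-Lipschitz.
\item[(B)] $U_0$ is $m$-strongly convex with minimizer $x_\ast$, and $\nabla U_0$ is $L$-Lipschitz, where $0<m\le L$.
\item[(C)] The parameter $\epsilon\in(0,\gamma)$ satisfies $\epsilon(\gamma-\epsilon)>L/4$.
\end{itemize}
\end{assumption}

Parts (A) and (B) are \cite[Assumption~3]{FNZ}. Part (C) is the condition in \cite[Proposition~2]{FNZ} under which the rate $\kappa$ below is positive.

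\subsection{Continuous-Time Analysis}\label{sec:continuous}

\subsubsection{Invariant distribution}

The drift $F$ is locally Lipschitz with linear growth, so \eqref{eq:UALD} has a unique global solution, with generator $\cA=F\cdot\nabla+\gamma\Delta_v$. Let
\[
\bG(v,x):=U_0(x)-U_0(x_\ast)+\tfrac12\|v\|^2,
\qquad
\pi:=\mathcal N(0,\Id)\otimes\pi_X\ \propto\ e^{-\bG}/a .
\]

\begin{lemma}[The Gibbs distribution]\label{lem:gibbs}
The law $\pi$ is invariant for \eqref{eq:UALD}, and
\begin{equation}\label{eq:expmoment}
\E_\pi\big[e^{s\bG}\big]\le e^{2\omega_0+4sd},\qquad 0\le s\le\tfrac34 .
\end{equation}
\end{lemma}

\begin{proof}
We use Echeverr\'ia's criterion \cite[Chapter~4, Theorem~9.17]{EK} in the following form: for an SDE with locally Lipschitz coefficients of linear growth, a probability measure $\pi$ is invariant if $\int\cA\varphi\,d\pi=0$ for all $\varphi\in C_c^\infty$. The part $\gamma(\Delta_v-v\cdot\nabla_v)\varphi$ integrates to zero against the Gaussian law of $v$. The rest of the integral is a multiple of $\int e^{-\bG}(-\nabla U_0(x),v)\cdot\nabla\varphi\,dz$, which vanishes because the field $e^{-\bG}(-\nabla U_0(x),v)$ is divergence free.

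Next, $\bG$ is convex and vanishes at $z_\ast=(0,x_\ast)$, so $(1-s)\bG(z)\ge\bG(sz_\ast+(1-s)z)$. A change of variables gives $\int e^{-(1-s)\bG}dz\le(1-s)^{-2d}\int e^{-\bG}dz$. Now \eqref{eq:expmoment} follows from $e^{-\omega_0}\le a\le e^{\omega_0}$ and from $-\log(1-s)\le2s$ on $[0,\frac34]$.
\end{proof}

The scaling argument is standard for log-concave measures; see \cite{FMW} for sharp bounds of this type.

\subsubsection{Contraction estimates}

\paragraph{Lyapunov function.}
For $\eta_0>0$, let $\cG:=\bG+\eta_0\langle v,\nabla U_0(x)\rangle$, so that
\begin{equation}\label{eq:AG}
\cA\cG=\gamma d-\gamma\|v\|^2+\eta_0\left(a\,v^\top\nabla^2U_0\,v-\gamma\langle v,\nabla U_0\rangle-a\|\nabla U_0\|^2\right).
\end{equation}
If $U_0$ is not $C^2$, we take \eqref{eq:AG} as the definition of $\cA\cG$, with
\[
v^\top\nabla^2U_0(x)v:=\limsup_{h\downarrow0}h^{-1}\big\langle v,\nabla U_0(x+hv)-\nabla U_0(x)\big\rangle\in\big[0,L\|v\|^2\big].
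\]
As in \cite[Lemma~4]{FNZ}, we fix any $\eta_0,c>0$ such that
\begin{equation}\label{eq:lyap}
\tfrac12\bG\le\cG\le\tfrac32\bG,\qquad\cA\cG\le-c\,\cG+\gamma d .
\end{equation}
Such pairs exist. Indeed, $2m(U_0-U_0(x_\ast))\le\|\nabla U_0\|^2\le2L(U_0-U_0(x_\ast))$ by (B). Hence $|\langle v,\nabla U_0\rangle|\le\sqrt L\,\bG$, which gives the first condition for small $\eta_0$. By Young's inequality, the parenthesis in \eqref{eq:AG} is at most $e^{\omega_0}(L+\frac12\gamma^2)\|v\|^2-\frac12e^{-\omega_0}\|\nabla U_0\|^2$. This gives the second condition for small $\eta_0$, with $c=\frac23\min\{\gamma,\eta_0me^{-\omega_0}\}$. For any pair satisfying \eqref{eq:lyap},
\begin{equation}\label{eq:size}
\|v\|\le2\sqrt{\cG},\qquad\|\nabla U_0(x)\|\le2\sqrt{L\cG}.
\end{equation}

\paragraph{Twisted norm.}
Define
\[
S:=\begin{pmatrix}\Id&\epsilon\Id\\ \epsilon\Id&\epsilon\gamma\Id\end{pmatrix}\succ0,
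\qquad
c_\flat:=\sqrt{\frac{\lambda_{\max}(S)}{\lambda_{\min}(S)}},
\qquad
\beta_0:=2c_\flat^2,
\]
\[
q(h):=\gamma^2-4h+\frac{h^2}{\epsilon(\gamma-\epsilon)},
\qquad
\kappa:=\frac12\left(\gamma-\sqrt{\max\{q(m),q(L)\}}\right).
\]
Here $c_\flat>1$, since $S$ is not a multiple of the identity. Also, $L<4\epsilon(\gamma-\epsilon)\le\gamma^2$ gives $0\le q<\gamma^2$ on $[m,L]$, so $0<\kappa\le\gamma/2$. The effect of anchoring is measured by
\[
R(z):=C_1+C_2\sqrt{\cG(z)},
\qquad
C_1:=(e^{\omega_0}-1)(L+1),
\qquad
C_2:=2e^{\omega_0}\omega_1\big(1+\sqrt L\big).
\]
What matters in the next lemma is that the bounds do not depend on the point $z$.

\begin{lemma}[Increments of the drift]\label{lem:drift}
For all $z,z'\in\R^{2d}$ there are matrices $M,E$ such that $F(z)-F(z')=(M+E)(z-z')$ and
\[
w^\top SMw\le-\kappa|w|_S^2\quad(w\in\R^{2d}),
\qquad\|M\|\le\gamma+L+1,
\qquad\|E\|\le R(z').
\]
\end{lemma}

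\begin{proof}
Let $z=(v,x)$ and $z'=(v',x')$. By (A), $a(x)-a(x')=\phi^\top(x-x')$ for a vector $\phi$ with $\|\phi\|\le e^{\omega_0}\omega_1$. By (B), $\nabla U_0(x)-\nabla U_0(x')=H(x-x')$ for a symmetric $H$ with $m\Id\preceq H\preceq L\Id$: average the Hessian of a mollification of $U_0$ along the segment and take a subsequential limit. The identity holds with
\[
M:=\begin{pmatrix}-\gamma\Id&-H\\ \Id&0\end{pmatrix},
\qquad
E:=(a(x)-1)\begin{pmatrix}0&-H\\ \Id&0\end{pmatrix}
+\begin{pmatrix}0&-\nabla U_0(x')\phi^\top\\ 0&v'\phi^\top\end{pmatrix}.
\]
The bound on $\|M\|$ is immediate, and the bound on $\|E\|$ follows from \eqref{eq:size} at $z'$. For the remaining bound, diagonalizing $H$ reduces us to $d=1$ and $H=h\in[m,L]$. Then
\[
P:=-(SM+M^\top S)=\begin{pmatrix}2(\gamma-\epsilon)&h\\ h&2\epsilon h\end{pmatrix}.
\]
The symmetric matrix $S^{-1/2}PS^{-1/2}$ has trace $-2\operatorname{tr}M=2\gamma$ and determinant $\gamma^2-q(h)$. Its eigenvalues are $\gamma\pm\sqrt{q(h)}$, and they are at least $2\kappa$ because $q$ is convex.
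\end{proof}

\paragraph{Exponential weight.}
Let $C_\Gamma:=8\gamma(1+\eta_0^2L)$, fix $\alpha\in(0,c/C_\Gamma)$, and put $c':=c-\alpha C_\Gamma>0$ and
\begin{equation}\label{eq:delta}
\delta_{(n)}:=n\beta_0C_1+\alpha\gamma d+\frac{(n\beta_0C_2)^2}{4\alpha c'},\qquad n\in\{1,2\}.
\end{equation}
Along a solution $Z'=(V',X')$ of \eqref{eq:UALD}, we write $\cG_t:=\cG(Z'_t)$ and $R_t:=R(Z'_t)$. The filtration generated by $B$ and all initial conditions is $(\cF_t)$.

\begin{lemma}[Supermartingale]\label{lem:super}
For $n\in\{1,2\}$, the process
\[
N_t:=\exp\left(\alpha\cG_t+n\beta_0\int_0^tR_s\,ds-\delta_{(n)}t\right)
\]
satisfies $\E[N_t/N_s\mid\cF_s]\le1$ for all $0\le s\le t$.
\end{lemma}

\begin{proof}
The path $X'$ is $C^1$ with derivative $a(X')V'$, so $t\mapsto\nabla U_0(X'_t)$ is locally Lipschitz. Thus, even when $U_0$ is not $C^2$, It\^o's product rule gives
\[
d\cG_t=\cA\cG(Z'_t)\,dt+\sqrt{2\gamma}\,\big\langle V'_t+\eta_0\nabla U_0(X'_t),\,dB_t\big\rangle .
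\]
By \eqref{eq:size}, $\gamma\|v+\eta_0\nabla U_0\|^2\le C_\Gamma\cG$. By It\^o's formula and \eqref{eq:lyap}, the drift of $N_t$ divided by $N_t$ is therefore at most
\[
\alpha(\gamma d-c\,\cG_t)+\alpha^2C_\Gamma\cG_t+n\beta_0R_t-\delta_{(n)}
=-\alpha c'\left(\sqrt{\cG_t}-\frac{n\beta_0C_2}{2\alpha c'}\right)^2\le0 .
\]
So $(N_t/N_s)_{t\ge s}$ is a nonnegative local supermartingale started at $1$, and Fatou's lemma gives the claim.
\end{proof}

\begin{remark}[Continuous-time contraction]
Only $n=2$ is used below. The case $n=1$ gives the contraction of \cite[Theorem~6]{FNZ}, by essentially the original argument. If $Z$ is a second solution driven by the same $B$, Lemma~\ref{lem:drift} yields $\frac{d}{dt}|Z_t-Z'_t|_S^2\le(-2\kappa+\beta_0R_t)|Z_t-Z'_t|_S^2$. Hence $\Phi_t:=|Z_t-Z'_t|_S^2e^{\alpha\cG_t}$ satisfies $\Phi_t\le e^{-(2\kappa-\delta_{(1)})(t-s)}\Phi_sN_t/N_s$, and so $\E[\Phi_t]\le e^{-(2\kappa-\delta_{(1)})(t-s)}\E[\Phi_s]$ for $s\le t$.
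\end{remark}

\subsection{Discrete-Time Analysis}\label{sec:discrete}

\subsubsection{Standing condition and constants}

From now on we impose the smallness condition of \cite{FNZ},
\begin{equation}\label{eq:standing}
\theta:=\kappa-\tfrac14\delta_{(2)}>0 .
\end{equation}
The letter $C$ denotes a positive constant that depends only on $(\gamma,\epsilon,m,L)$ and may differ between occurrences.

\begin{lemma}[Dimension-free bounds]\label{lem:standing}
Under \eqref{eq:standing},
\[
a\le C,\qquad 1+R\le Ce^{\alpha\cG/8},\qquad\E_\pi\big[e^{2\alpha\cG}\big]\le C .
\]
\end{lemma}

\begin{proof}
At $x=x_\ast$ we have $\cG=\frac12\|v\|^2$ and $\cA\cG\ge\gamma d-\gamma\|v\|^2$. So \eqref{eq:lyap} forces $c\le2\gamma$, whence $c'\le2\gamma$ and $\alpha\le\frac14$. By \eqref{eq:standing}, each of the three terms of $\delta_{(2)}$ is at most $4\kappa\le2\gamma$. Since $\beta_0\ge2$, this gives
\[
e^{\omega_0}-1\le C_1\le\gamma,\qquad\alpha d\le2,\qquad C_2\le\gamma\sqrt\alpha .
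\]
Thus $a\le1+\gamma$ and $R\le\gamma(1+\sqrt{\alpha\cG})$, which proves the first two bounds. The third follows from $2\alpha\cG\le3\alpha\bG$ and \eqref{eq:expmoment} with $s=3\alpha$.
\end{proof}

\subsubsection{Non-asymptotic error bound}

Let $\nu_0$ be any probability measure on $\R^d$. For $p\in[1,4]$, define
\begin{equation}\label{eq:D}
\cD_{0,p}:=\inf\big\|(x-x')\,e^{\alpha\cG(v',x')/4}\big\|_{L_p}\in[0,\infty],
\end{equation}
where the infimum is over couplings with $x\sim\nu_0$, $(v',x')\sim\pi$, and $v'$ independent of $(x,x')$.

\begin{theorem}[Contraction and bias of UALMC]\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $\eta_0,c$ satisfy \eqref{eq:lyap}, and let $\alpha\in(0,c/C_\Gamma)$ satisfy \eqref{eq:standing}. There are $\bar\eta\in(0,1]$ and $C_{\mathrm{loc}}>0$, depending only on $(\gamma,\epsilon,m,L)$, with the following property. If $x_0\sim\nu_0$ and $v_0\sim\mathcal N(0,\Id)$ are independent, then for all $\eta\le\bar\eta$, $k\ge0$ and $p\in[1,4]$,
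\begin{equation}\label{eq:main}
\cW_p\big(\mathrm{Law}(v_k,x_k),\pi\big)
\le c_\flat\left(1-\frac12\theta\eta\right)^k\cD_{0,p}
+\frac{2C_{\mathrm{loc}}}{\theta}\sqrt d\,\eta .
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the original statement]
Let $\nu_k$ be the law of $x_k$. Theorem~16 of \cite{FNZ} bounds $\cW_2(\nu_k,\pi_X)$ by the right-hand side of \eqref{eq:main} with $p=4$; the quantity $\cD_0$ there is $\cD_{0,4}$. It follows from Theorem~\ref{thm:main}, because $\cW_2(\nu_k,\pi_X)\le\cW_4(\mathrm{Law}(v_k,x_k),\pi)$. (The list of parameters in \cite{FNZ} has $\kappa$ in place of $\epsilon$. Given $\gamma,m,L$, each value of $\kappa$ arises from at most two values of $\epsilon$, so nothing is lost.)

The original statement also assumes $\alpha<c/(2C_\Gamma)$ and $\|U_0(x_0)-U_0(x_\ast)\|_{L_8}\le D_0d$, and its constants depend on $(\omega_0,\omega_1,\eta_0,\alpha,c,D_0)$ as well. The moment condition is described as indispensable in \cite[Remark~17]{FNZ}. Theorem~\ref{thm:main} shows that only the method of proof required it.
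\end{remark}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\textbf{Step 0: the coupling.}
Take any coupling $(x,x',v')$ as in \eqref{eq:D}, independent of $B$. Start the diffusion \eqref{eq:UALD} at $Z'_0=(v',x')$ and the algorithm \eqref{eq:scheme} at $\tilde Z_0=(v',x)$, and drive both by $B$. Then $\tilde Z_0$ has the required law, and $Z'_t\sim\pi$ for all $t$ by Lemma~\ref{lem:gibbs}. Put $W_t:=\tilde Z_t-Z'_t$, and assume $\eta\le1$.

\medskip\noindent
\textbf{Step 1: a pathwise recursion.}
Fix $k$ and let $I:=[t_k,t_{k+1}]$. Write $w:=W_{t_k}$, and let $u:=v_k-V'_{t_k}$ be its velocity component. For $t\in I$, set
\[
\rho_t:=\tilde V_t-V'_t-u,\qquad f_t:=F(V'_t+u,\,x_k)-F(Z'_t).
\]
The noise cancels in $W$, and $F$ is affine in the velocity, so
\[
\dot W_t=F(\tilde V_t,x_k)-F(Z'_t)=f_t+\big(-\gamma\rho_t,\ a(x_k)\rho_t\big).
\]
In particular, $\dot\rho_t+\gamma\rho_t$ is the velocity component of $f_t$. Since $\rho_{t_k}=0$, this gives $\|\rho_t\|\le\int_I\|f_s\|\,ds$. Integrating $\dot W$ over $I$ and using $a\le C$, we obtain
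\begin{equation}\label{eq:average}
|W_{t_{k+1}}|_S\le\frac1\eta\int_I\Big(|w+\eta f_t|_S+C\eta^2\|f_t\|\Big)\,dt .
\end{equation}

We bound the integrand at each $t$. The two points at which $F$ is evaluated in $f_t$ differ by $w-y_t$, where
\[
y_t:=\big(0,\,X'_t-X'_{t_k}\big),\qquad\|y_t\|\le C\int_I\|V'_s\|\,ds .
\]
Lemma~\ref{lem:drift} with $z'=Z'_t$ gives $f_t=(M+E)(w-y_t)$, where $\|M+E\|\le C(1+R_t)$ and
\[
|w+\eta Mw|_S^2\le(1-2\kappa\eta+C\eta^2)|w|_S^2,
\qquad|Ew|_S\le c_\flat R_t|w|_S .
\]
Using $\sqrt{1+s}\le1+s/2$, we find that the integrand in \eqref{eq:average} is at most
\begin{equation}\label{eq:integrand}
\Big(1+\eta\big[-\kappa+c_\flat R_t+C_\ast\eta(1+R_t)\big]\Big)|w|_S+C\eta(1+R_t)\|y_t\|,
\end{equation}
for a constant $C_\ast=C_\ast(\gamma,\epsilon,m,L)>0$.

We absorb the term containing $C_\ast$ by giving up a fixed fraction of the rate. Let $r:=(3+c_\flat^{-1})/4$. Since $c_\flat>1$, we have $\frac34<r<1$ and $rc_\flat^2>c_\flat$. Choose
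\[
\bar\eta:=\min\left\{1,\ \frac1\gamma,\ \frac{(1-r)\kappa}{C_\ast},\ \frac{rc_\flat^2-c_\flat}{C_\ast}\right\}.
\]
For $\eta\le\bar\eta$, the square bracket in \eqref{eq:integrand} is at most $r(-\kappa+c_\flat^2R_t)=r(-\kappa+\frac12\beta_0R_t)$. Inserting this in \eqref{eq:average} and using $1+s\le e^s$, we arrive at
\begin{equation}\label{eq:pathwise}
|W_{t_{k+1}}|_S\le Q_k\,|W_{t_k}|_S+\ell_k,
\end{equation}
where
\[
Q_k:=\exp\left(r\int_I\Big(-\kappa+\tfrac12\beta_0R_t\Big)dt\right),
\qquad
\ell_k:=C\int_I\int_I(1+R_t)\|V'_s\|\,ds\,dt .
\]
Both $Q_k$ and $\ell_k$ are functions of the stationary trajectory $Z'$ only.

\medskip\noindent
\textbf{Step 2: taking expectations.}
Let $\Psi_k:=\exp(r\alpha\cG_{t_k}/4)\ge1$ and $A_k:=\big\|\Psi_k|W_{t_k}|_S\big\|_{L_p}$. Take $N$ as in Lemma~\ref{lem:super} with $n=2$. Since $\kappa=\theta+\frac14\delta_{(2)}$,
\[
\Psi_{k+1}Q_k=e^{-r\theta\eta}\,\big(N_{t_{k+1}}/N_{t_k}\big)^{r/4}\,\Psi_k .
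\]
As $pr/4\le1$, Lemma~\ref{lem:super} and Jensen's inequality give $\E[(N_{t_{k+1}}/N_{t_k})^{pr/4}\mid\cF_{t_k}]\le1$. The variable $\Psi_k|W_{t_k}|_S$ is $\cF_{t_k}$-measurable, so
\begin{equation}\label{eq:contract}
\big\|\Psi_{k+1}Q_k|W_{t_k}|_S\big\|_{L_p}\le e^{-r\theta\eta}A_k\le\left(1-\tfrac12\theta\eta\right)A_k .
\end{equation}
The last inequality uses $\theta\eta\le\kappa/\gamma\le\frac12$ and $e^{-3s/4}\le(1+\frac34s)^{-1}\le1-\frac12s$ on $[0,\frac12]$.

By stationarity and Lemma~\ref{lem:standing}, $\|\Psi_{k+1}\|_{L_8}\le C$ and $\|1+R_t\|_{L_{16}}\le C$. Moreover $V'_s\sim\mathcal N(0,\Id)$, so $\|V'_s\|_{L_{16}}\le C\sqrt d$. Since $\frac18+\frac1{16}+\frac1{16}\le\frac1p$, the Minkowski and H\"older inequalities give
\begin{equation}\label{eq:local}
\|\Psi_{k+1}\ell_k\|_{L_p}\le C\sqrt d\,\eta^2 .
\end{equation}

\medskip\noindent
\textbf{Step 3: conclusion.}
Multiply \eqref{eq:pathwise} by $\Psi_{k+1}$ and take $L_p$ norms. By \eqref{eq:contract} and \eqref{eq:local}, we have $A_{k+1}\le(1-\frac12\theta\eta)A_k+C\sqrt d\,\eta^2$, and therefore
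\[
A_k\le\left(1-\tfrac12\theta\eta\right)^kA_0+\frac{2C}{\theta}\sqrt d\,\eta .
\]
Finally, $\Psi_k\ge1$, $W_0=(0,x-x')$ and $r<1$, so
\[
\cW_p\big(\mathrm{Law}(v_k,x_k),\pi\big)\le\frac{A_k}{\sqrt{\lambda_{\min}(S)}},
\qquad
A_0\le\sqrt{\lambda_{\max}(S)}\,\big\|(x-x')\,e^{\alpha\cG(v',x')/4}\big\|_{L_p}.
\]
Taking the infimum over the initial coupling proves \eqref{eq:main}.\hfill$\square$

\medskip
The case $p=2$ gives an iteration complexity for every initial law with a finite second moment.

\begin{corollary}[Iteration complexity]\label{cor:complexity}
In the setting of Theorem~\ref{thm:main}, suppose that $\sigma:=\|x_0-x_\ast\|_{L_2}<\infty$. Let $\varepsilon\in(0,1)$ and $\eta:=\min\{\bar\eta,\theta\varepsilon/(4C_{\mathrm{loc}}\sqrt d)\}$. Then $\cW_2(\nu_k,\pi_X)\le\varepsilon$ whenever
\[
k\ge\frac{C\sqrt d}{\theta^2\varepsilon}\,\log\frac{C(\sigma+\sqrt d)}{\varepsilon}.
\]
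\end{corollary}

\begin{proof}
Since $\|x'-x_\ast\|^2\le2\bG(v',x')/m$, the bound \eqref{eq:expmoment} with $s=1/(2d)$ gives $\|x'-x_\ast\|_{L_4}\le C\sqrt d$. Take $x$ independent of $(v',x')$ in \eqref{eq:D}. By H\"older's inequality and Lemma~\ref{lem:standing},
\[
\cD_{0,2}\le\big(\sigma+\|x'-x_\ast\|_{L_4}\big)\big(\E_\pi[e^{\alpha\cG}]\big)^{1/4}\le C(\sigma+\sqrt d).
\]
The second term of \eqref{eq:main} is at most $\varepsilon/2$ by the choice of $\eta$. The first is at most $\varepsilon/2$ once $k\ge\frac2{\theta\eta}\log(2c_\flat\cD_{0,2}/\varepsilon)$. It remains to note that $1/\eta\le C\sqrt d/(\theta\varepsilon)$, because $\theta\le\gamma/2$.
\end{proof}

\section{Conclusion}

We gave a short proof of the Wasserstein error bound of Feng, Nguyen and Zhu for UALMC. Increments of the anchored drift can be bounded using the energy at just one of the two endpoints. Placing that endpoint on a stationary trajectory reduces every moment estimate to an integral against the Gibbs distribution, so no separate stability analysis of the algorithm is needed. The smallness condition \eqref{eq:standing} is unchanged, and it still requires $\omega_1=\mathcal O(d^{-1/2})$. The continuous-time $L^2$ result of \cite{FNZ} for heavy-tailed targets has different hypotheses and was not considered here.

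\end{document}
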